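# Sharp error bounds for opPINN approximations of the Fokker–Planck–Landau equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Jang and Hwang bounded the error of their opPINN solver for the homogeneous Fokker–Planck–Landau (FPL) equation by the training loss. Their constant grows exponentially with the final time $T$, and it depends on the radius $R$ of the velocity domain and on the trained network. We determine the optimal constant. For small loss, the squared $L^2$ error is controlled by $K\,Loss_{IC}+KT\,Loss_{GE}+T^2\varepsilon^2$, together with a computable boundary term and a truncation term of order $R^{-\infty}$. Here $\varepsilon$ is the error of the operator surrogates and
$$K=R^{d+4}\min\{1,TR^{\gamma}\}^2 .$$
The estimate is independent of the network, and explicit networks show that all three coefficients are optimal. It applies for all times to smooth solutions of arbitrary size, including those with Coulomb interaction. We also give a weighted, conservative loss that controls the error with a constant independent of both $T$ and $R$.

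*Key words.* Fokker–Planck–Landau equation, physics-informed neural network, operator learning, a posteriori error estimate.

## 1. Introduction

### 1.1. Motivation and main results

The FPL equation models grazing collisions in a plasma, and its nonlocal coefficients are expensive to evaluate. The opPINN method of Lee, Jang and Hwang [20] first learns surrogates for these coefficients. It then trains a physics-informed neural network (PINN) $f^{nn}$ on $[0,T]\times V$, where $V=B_R(0)$. The proof of their convergence theorem [20, Theorem 3.7] gives
$$\sup_{t\le T}\|f^{nn}-f\|_{L^2(V)}^2\le C\,(Loss_{IC}+Loss_{GE}+\varepsilon_D+\varepsilon_F+\epsilon).\tag{1.1}$$
Here $\varepsilon_D,\varepsilon_F$ are the surrogate errors, and $\epsilon$ is an assumed $C^2$ bound for $f^{nn}-f$ on and outside $\partial V$.

The constant in (1.1) contains a factor $e^{C'T}$, where $C'$ depends on $R$ and on the $C^1$ norm of $f^{nn}$. Thus (1.1) gives convergence only along networks with controlled gradients. It also leaves open how small the loss must be on a long interval or a large domain. Our contributions are the following.

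- **A network-independent estimate (Theorem 3.3).** Once the loss is below an explicit threshold, the exponential factor is replaced by explicit powers of $T$ and $R$. The surrogate error enters quadratically, and no derivative of it is needed. A computable flux penalty replaces the boundary assumption.
- **Matching lower bounds (Theorem 3.4).** The coefficients of the initial loss, the residual loss and the surrogate error are optimal for every $T\ge1$ and every large $R$.
- **A loss that is stable for all times (Theorem 3.5).** With polynomial weights and a conservation penalty, $T$ disappears from the estimate. The residual need only be small on each time window of a fixed length.

The form of $K$ has a simple interpretation. An error of unit $L^2$ norm at $|v|\sim R$ can carry energy of order $R^{2+d/2}$. Collisions pass this energy to the bulk of the distribution at rate $R^\gamma$.

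### 1.2. The equation

Let $d\in\{2,3\}$ and $-2-\frac d2<\gamma\le1$. The lower bound is the one in [20]. We consider
$$\partial_tf=\nabla\cdot J_\infty,\qquad J_\infty=(\Phi*f)\nabla f-(\Phi*\nabla f)f,\qquad \Phi(z)=|z|^\gamma(|z|^2I-z\otimes z)\tag{1.2}$$
on $\mathbb R^d$, with $f(0)=f_0\ge0$. The Coulomb case is $d=3$, $\gamma=-3$.

We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and $\gamma_-=\max\{-\gamma,0\}$. The spaces $L^p_\ell$ and $H^m_\ell$ carry the weight $\langle v\rangle^\ell$.

### 1.3. Conserved quantities and equilibrium

Equation (1.2) preserves the integral of $f$ against $\psi=(1,v,|v|^2)$. We normalize it to $(1,0,d)$, so that the equilibrium is $M=(2\pi)^{-d/2}e^{-|v|^2/2}$. For a function on $V$ we put
$$\mu(u)=\int_Vu\,\psi\,dv\in\mathbb R^{d+2}.$$

### 1.4. Related works

Guillen and Silvestre [12] proved global regularity for $d=3$ and $-3\le\gamma\le1$. Rates of relaxation were obtained in [3, 4, 8, 24]. Coercivity of the linearized operator on $\mathbb R^3$ is due to Degond and Lemou [6] and Guo [13]. Carrapatoso and Mischler [5] developed the theory near equilibrium with polynomial weights.

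Several error estimates have appeared since [20]. Huang and Wang [15] and Ilin [17] bound a relative entropy by a score-matching loss; see also the weak–strong estimate of Tabary [23]. Kim, Son, Kim and Lee [18] treat a physics-informed particle method. Pennie and Gamba [22] and Filbet, Gui and He [10] treat spectral methods on truncated domains, and Abdo et al. [1] treat PINNs for the Boltzmann equation. These error bounds are of Gronwall type and concern a fixed time interval. Time-uniform bounds are known for Kac's particle system [9], but they do not address arbitrary approximate solutions with a residual. We know of no earlier determination of the residual-to-error constant for (1.2).

For the BGK model, Ko, Son, Cho and Lee [19] showed that the unweighted loss is inadequate and proved stability for a weighted one. Conservation constraints for kinetic PINNs were used by Hwang and Son [16]. The loss in Theorem 3.5 combines these two ideas.

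Our proofs adapt two known techniques to the ball, uniformly in $R$. One is the splitting into a polynomial part and a Gaussian part, from Caflisch [2] and [5, 11]. The other is the inversion of the entropy dissipation formula, from Desvillettes [7] and [4]. The optimal constant comes from combining them with an $L^1$ estimate for the energy that leaves the tail (Proposition A.6).

### 1.5. Outline of the paper

Section 2 defines the losses, Section 3 states the results, and Section 4 discusses their scope. Appendix A treats the linearized equation. Appendix B proves the three theorems. Appendix C verifies our assumption on $f$ for all times.

## 2. Methodology: surrogates and loss functions

### 2.1. Step 1: the operator surrogates

As in [20], a function on $V$ and its gradient are set to zero outside $V$. The exact coefficients and flux are then
$$D(u)=\int_V\Phi(v-v_*)u(v_*)\,dv_*,\qquad F(u)=\int_V\Phi(v-v_*)\nabla u(v_*)\,dv_*,$$
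$$J(u,\tilde u)=D(u)\nabla\tilde u-F(u)\tilde u .$$

We write $g$ for the approximate solution $f^{nn}$. In the upper bounds, $g$ may be any element of
$$\mathcal X=H^1(0,T;L^2(V))\cap L^2(0,T;H^2(V)).$$
Let $D^{nn}$ and $F^{nn}$ be the outputs of the surrogates at $g(t)$. We assume that $J^{nn}=D^{nn}\nabla g-F^{nn}g$ belongs to $L^2(0,T;H^1(V))$, so that the losses are defined. The surrogate error is measured only along $g$:
$$\varepsilon=\|D^{nn}-D(g)\|_{L^\infty((0,T)\times V)}+\|F^{nn}-F(g)\|_{L^\infty((0,T)\times V)}.$$

### 2.2. Step 2: the loss functions

Let $\nu$ be the outer normal of $V$. The residual and the boundary flux are
$$r=\partial_tg-\nabla\cdot J^{nn},\qquad j=J^{nn}\cdot\nu .$$
We use the two losses of [20] and add a boundary penalty:
$$Loss_{IC}=\int_V|g(0)-f_0|^2,\qquad Loss_{GE}=\int_0^T\!\!\int_Vr^2,\qquad Loss_{BC}=R^3\int_0^T\!\!\int_{\partial V}j^2 .$$
They are combined as
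$$\mathcal L=Loss_{IC}+T\,(Loss_{GE}+Loss_{BC}).\tag{2.1}$$

Write $\|u\|_k=\|\langle v\rangle^ku\|_{L^2(V)}$. The weighted conservative loss is
$$\mathcal W=\|g(0)-f_0\|_6^2+\sup_I\int_I\Big(\|r\|_8^2+R^{15}\|j\|_{L^2(\partial V)}^2\Big)dt+\sup_{t\le T}|\mu(g(t))-\mu(f_0)|^2,\tag{2.2}$$
where $I$ ranges over the subintervals of $[0,T]$ of length at most $R^{\gamma_-}$. Both $\mathcal L$ and $\mathcal W$ involve $f$ only through $f_0$.

## 3. On the error of the neural network solution

By a *network* we mean a function $\log(1+e^{\mathcal N(t,v)})$, where $\mathcal N$ is a tanh network with one hidden layer. These are the activation functions used in [20]. We need the following case of [21, Theorem 2.1].

**Theorem 3.1 (Li).** *A function that is smooth near a compact set can be approximated uniformly on that set, together with its derivatives of order at most two, by tanh networks with one hidden layer.*

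**Assumption (H).** The function $f\ge0$ is a normalized solution of (1.2) on $[0,T_*)$, where $1<T_*\le\infty$. For every $\ell\ge0$ there is $A_\ell$ such that
$$\|f(t)-M\|_{H^2_\ell(\mathbb R^d)}\le A_\ell(1+t)^{-2},\qquad 0\le t<T_* .$$

The $A_\ell$ need not be small. For finite $T_*$, (H) says only that $f$ is bounded in each $H^2_\ell$. For $T_*=\infty$, it follows from known results in the principal physical cases.

**Proposition 3.2.** *Let $d=3$, and let $\gamma=-3$ or $0\le\gamma\le1$. Let $f$ be the global solution with normalized datum $0\le f_0\le C_0e^{-\beta|v|^2}$, where $\beta>0$. Then the inequalities in (H) hold on $[t_0,\infty)$ for every $t_0>0$.*

*Hence (H) holds with $T_*=\infty$ if $f$ is bounded in each $H^2_\ell$ near $t=0$. In the Coulomb case this is so whenever $e^{\beta|v|^2}f_0\in H^4$.*

*Proof.* See Appendix C. ∎

From now on we assume (H). The constants $C,c,R_0>0$ depend only on $d$, $\gamma$ and finitely many $A_\ell$. They never depend on $T$, $R$, $g$ or the surrogates. The truncation error is
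$$\tau_R=R^8\sup_{t<T_*}(1+t)^2\Big(\|J_\infty-J(f,f)\|_{H^1(V)}+\|J_\infty\|_{L^2(\partial V)}\Big).$$
By Lemma A.1, $\tau_R\le C_nR^{-n}$ for every $n$, and $\tau_R=0$ if $f\equiv M$.

**Theorem 3.3 (Sharp error estimate).** *Let $R\ge R_0$ and $1\le T<T_*$, and put $K=R^{d+4}\min\{1,TR^\gamma\}^2$. If $\mathcal L+T^2\varepsilon^2\le R^{-42}$, then*
$$\sup_{t\le T}\|g(t)-f(t)\|_{L^2(V)}^2\le C\big(K\mathcal L+T^2\varepsilon^2+\tau_R^2\big).\tag{3.1}$$

**Theorem 3.4 (Optimality).** *Let $f\equiv M$, $R\ge R_0$ and $T\ge1$.*

*(a) Take exact coefficients, so that $\varepsilon=0$, and let $0<\eta<1$. There is a network $g$ with*
$$0<\mathcal L\le\eta,\qquad Loss_{IC}\ge(1-\eta)\mathcal L,\qquad \|g(T)-M\|_{L^2(V)}^2\ge cK\mathcal L .$$
*The same statement holds with $T\,Loss_{GE}$ in place of $Loss_{IC}$.*

*(b) For $0<\varepsilon\le1/T$, there are surrogates with error $\varepsilon$ and a network $g$ such that*
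$$K\mathcal L\le e^{-R}T^2\varepsilon^2,\qquad \|g(T)-M\|_{L^2(V)}^2\ge cT^2\varepsilon^2 .$$

For Coulomb interaction, the optimal coefficients are therefore as follows.

| | $Loss_{IC}$ | $Loss_{GE}$ | $\varepsilon^2$ |
|---|---|---|---|
| $1\le T\le R^3$ | $RT^2$ | $RT^3$ | $T^2$ |
| $T\ge R^3$ | $R^7$ | $R^7T$ | $T^2$ |

A constant independent of $T$ and $R$ thus requires a different loss.

**Theorem 3.5 (Estimate uniform in time).** *Let $R\ge R_0$ and $1\le T<T_*$. If $\mathcal W+R^{\gamma_-}\varepsilon^2\le R^{-11}$, then*
$$\sup_{t\le T}\|g(t)-f(t)\|_6^2\le C\big(\mathcal W+R^{\gamma_-}\varepsilon^2+\tau_R^2\big).$$

*Proof of Theorems 3.3–3.5.* See Appendix B. ∎

**Remark 3.6 (Comparison with (1.1)).** Suppose that $\sup_t\|g\|_{L^2(V)}\le B$, which is weaker than the $C^1$ bound used in [20]. If the smallness condition of Theorem 3.3 fails, the squared error is trivially at most $C(1+B^2)R^{42}(\mathcal L+T^2\varepsilon^2)$. So for bounded networks an estimate polynomial in $T$ and $R$ holds without any smallness.

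The boundary assumptions of [20] make $g$ and $\nabla g$ of size $O(\epsilon)$ on $\partial V$. For fixed $T$, $R$ and bounded coefficients, they give $Loss_{BC}=O(\epsilon^2)$.

**Remark 3.7 (The losses can be made small).** With exact coefficients, $g=f|_V$ has $\mathcal L\le CT\tau_R^2$ and $\mathcal W\le C\tau_R^2$. This function is a limit in $\mathcal X$ of positive smooth functions, and hence of networks. Both losses are continuous on $\mathcal X$ (Section B.4). Networks therefore come arbitrarily close to these values.

## 4. Conclusion

For small loss, the amplification of the initial error, the residual and the surrogate error in opPINN is now known up to a constant factor. Velocity weights and a conservation penalty remove its growth in time.

We have not optimized the thresholds $R^{-42}$ and $R^{-11}$ or the boundary weights, and we have not computed $R_0$. As in [20], the losses are exact integrals, so quadrature and optimization errors are not addressed. The endpoint $d=2$, $\gamma=-3$, which is simulated in [20], lies outside both that paper's theorem and ours.

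## Appendix A. The linearized equation on the ball

### A.1. Notation

Throughout, $R\ge R_0$, and $R_0$ is enlarged finitely many times. Put $z=v-v_*$, $h=f-M$ and $s=\gamma+2+\frac d2$. Then
$$s>0,\qquad s+\gamma_-\le\tfrac92,\qquad \|\Phi\|_{L^2(B_\rho)}=C\rho^s,\qquad \nabla\Phi\in L^1_{loc}.$$
Since $-4<\gamma\le1$, we can fix $\kappa$ with
$$\max\{0,\tfrac{d+\gamma}2\}<\kappa<\min\{s,2+\tfrac d2\}.$$

For $\phi\in H^1(V)$ define
$$\langle Q(u,\tilde u),\phi\rangle=-\int_VJ(u,\tilde u)\cdot\nabla\phi,\qquad L_fu=Q(f,u)+Q(u,f).$$
Symmetrization in $(v,v_*)$ and the identity $\Phi(z)z=0$ give
$$\langle Q(u,u),\psi\rangle=\langle L_fu,\psi\rangle=0,\qquad Q(Me^{\theta\cdot\psi},Me^{\theta\cdot\psi})=0\quad(\theta\in\mathbb R^{d+2}).\tag{A.1}$$

The matrix $\int_VM\psi\otimes\psi$ is invertible uniformly in $R$. Let $Pu$ be the function $M\,\theta\cdot\psi$ with $\mu(Pu)=\mu(u)$, and let $u^\perp=u-Pu$. Then $P$ is an orthogonal projection in $L^2(V,M^{-1}dv)$, and $L_MP=0$.

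The dissipation norm and a dual norm are
$$[u]_k^2=\|u\|_{k+\gamma/2}^2+\|\nabla u\|_{k+\gamma/2}^2+R^{2k+\gamma+1}\|u\|_{L^2(\partial V)}^2,\qquad \|S\|_Y=\sup_{[\phi]_6\le1}\langle S,\langle v\rangle^{12}\phi\rangle .$$
If $\langle S,\phi\rangle=\int_Vr\phi+\int_{\partial V}j\phi-\int_VG\cdot\nabla\phi$, then
$$\|S\|_Y\le C\big(\|r\|_{6-\gamma/2}+R^{15/2}\|j\|_{L^2(\partial V)}+\|G\|_{6-\gamma/2}\big).\tag{A.2}$$
Note that $6-\gamma/2<8$. We identify $r$ and $j$ with the corresponding functionals.

Cauchy–Schwarz gives $|D(u)|\le C\min\{R^s\|u\|_0,\langle v\rangle^3\|u\|_5\}$, and the same bound for $F(u)$ with $\nabla u$ in place of $u$. Hence
$$\|Q(u,\tilde u)\|_Y\le CR^s\big(\|u\|_0\|\nabla\tilde u\|_{6-\gamma/2}+\|\nabla u\|_0\|\tilde u\|_{6-\gamma/2}\big),\tag{A.3}$$
$$\|Q(u,\tilde u)\|_Y\le C\|u\|_{H^1_{11}(V)}\|\tilde u\|_{H^1_{11}(V)}.\tag{A.4}$$

We also use freely the bounds
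$$|\mu(u)|\le C\min\{\|u\|_6,[u]_6\},\qquad |\langle S,\psi\rangle|\le C\|S\|_Y,\qquad [u]_6\le C\|u\|_{H^1_{11}(V)} .$$
They follow, in order, from $6+\frac\gamma2>2+\frac d2$, from $[\langle v\rangle^{-12}\psi]_6\le C$, and from the trace inequality, which is uniform for $R\ge1$.

Linear evolution equations are understood weakly, with test functions in $H^1(V)$. The operators below satisfy Gårding inequalities in weighted $L^2(V)$ spaces. Lions's theorem therefore gives unique solutions in $L^2_tH^1\cap C_tL^2$, with the usual energy identities.

### A.2. The coefficients

Fix a smooth cutoff $\zeta$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. For $0<\delta\le1$, put $\Phi^\flat=\zeta(\cdot/\delta)\Phi$ and $\Phi^\sharp=\Phi-\Phi^\flat$. Then
$$\|\Phi^\flat\|_{L^2}\le C\delta^s,\qquad |\partial^\alpha\Phi^\sharp(z)|\le C_{\delta,\alpha}\langle z\rangle^{\gamma+2-|\alpha|}.$$
We use Peetre's inequality $\langle x+y\rangle^p\le C_p\langle x\rangle^p\langle y\rangle^{|p|}$.

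**Lemma A.1.** *Let $a=\Phi*f$ and $b=\nabla\cdot a$. Uniformly in time, $a$ is locally bounded in $C^2$, and*
$$a\ge c\langle v\rangle^\gamma I,\qquad |\partial^\alpha(a-\Phi)(v)|\le C|v|^{\gamma-|\alpha|}\quad(|v|\ge1,\ |\alpha|\le2).$$
*For every $n$,*
$$\|a-D(f)\|_{L^\infty(V)}+\|b-F(f)\|_{L^\infty(V)}+\tau_R\le C_nR^{-n}.$$
*If $f\equiv M$, then $\tau_R=0$.*

*Proof.* For a unit vector $\xi$ we have $\Phi(z)\xi\cdot\xi=|z|^\gamma\operatorname{dist}(v_*,v+\mathbb R\xi)^2$. A fixed ball $B_\rho$ carries mass at least $\frac12$. By the $L^2$ bound on $f$, there is $\sigma>0$ such that the part of $B_\rho$ within distance $\sigma$ of any line carries mass at most $\frac14$. On the rest of $B_\rho$,
$$\max\{\sigma,|v|-\rho\}\le|z|\le|v|+\rho .$$
This proves the lower bound on $a$.

Take $\delta=1$. For $|\alpha|\le2$, the term $\Phi^\flat*\partial^\alpha f$ is continuous and $O(\langle v\rangle^{-n})$ for every $n$. In $\partial^\alpha\Phi^\sharp*f$, expand the kernel about $v$. The constant term is $\partial^\alpha\Phi^\sharp(v)$, and the linear term vanishes because $f$ has zero momentum. By Peetre's inequality, the remainder is $O(\langle v\rangle^{\gamma-|\alpha|})$.

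Define $D^c,F^c,J^c$ by integrating over $\mathbb R^d\setminus V$ instead of $V$. Since $\Phi\in L^2_{loc}$, $\nabla\Phi\in L^1_{loc}$ and $H^2\subset L^\infty$, for each $n$ there is $\ell$ such that
$$\|D^c(u)\|_{W^{1,\infty}(V)}+\|F^c(u)\|_{L^\infty(V)}+\|\nabla F^c(u)\|_{L^2(V)}\le C_nR^{-n}\|u\|_{H^2_\ell}.$$
This bounds $a-D(f)$ and $b-F(f)$. As $J^c(M,M)=0$, we also have
$$J_\infty-J(f,f)=J^c(h,f)+J^c(M,h),$$
whose $H^1(V)$ norm is at most $C_nR^{-n}(1+t)^{-2}$. The same expansion on $\mathbb R^d$ gives $\|J_\infty\|_{H^1_\ell}\le C_\ell(1+t)^{-2}$ for every $\ell$. The trace inequality now bounds $\tau_R$. Both fluxes vanish if $h=0$. ∎

Let $\chi_\lambda=\lambda\mathbf 1_{B_\lambda}$, and define
$$\langle\mathcal Au,\phi\rangle=-\int_V(a\nabla u-bu)\cdot\nabla\phi,\qquad N(u)=\int_V\langle v\rangle^{\gamma+2}|u| .$$

**Lemma A.2.** *There is a constant $\lambda$ such that $\mathcal B=\mathcal A-\chi_\lambda$ satisfies*
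$$\langle\mathcal Bu,\langle v\rangle^{2k}u\rangle\le-c[u]_k^2\qquad(k=\kappa\text{ or }6),\tag{A.5}$$
$$\langle\mathcal Bu,\langle v\rangle^2\rangle\le-cN(u)\qquad(u\ge0).\tag{A.6}$$

*Proof.* With $\omega=\langle v\rangle^{2k}$, integration by parts gives
$$\langle\mathcal Au,\omega u\rangle=-\int_V\omega\,a\nabla u\cdot\nabla u+\int_Vu^2\Big(\tfrac12a:\nabla^2\omega+b\cdot\nabla\omega-\tfrac12\omega\nabla\cdot b\Big)+\tfrac12\int_{\partial V}u^2(\omega b-a\nabla\omega)\cdot\nu .$$
We have $\operatorname{tr}\Phi(v)=(d-1)|v|^{\gamma+2}$ and $\nabla\cdot\Phi(v)=-(d-1)|v|^\gamma v$. By Lemma A.1, the coefficient of $u^2$ in the second integral is
$$-(d-1)\Big(k-\tfrac{d+\gamma}2\Big)|v|^\gamma\omega+O(|v|^{\gamma-2}\omega)\qquad(|v|\ge1).$$
On $\partial V$, we have $a\nabla\omega\cdot\nu\ge0$ and $b\cdot\nu\le-\frac12R^{\gamma+1}$. For large $\lambda$, the term $\chi_\lambda$ absorbs the remaining contribution from a fixed ball. This proves (A.5).

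Similarly,
$$\langle\mathcal Au,\langle v\rangle^2\rangle=\int_Vu\,(2\operatorname{tr}a+4b\cdot v)-2\int_{\partial V}u\,av\cdot\nu .$$
Here $av\cdot\nu\ge0$ on $\partial V$, and $2\operatorname{tr}a+4b\cdot v=-2(d-1)|v|^{\gamma+2}+O(|v|^\gamma)$ for $|v|\ge1$. This proves (A.6). ∎

**Lemma A.3.** *(i) There is a decomposition $(L_f-\mathcal B)u=S_1+S_2$, linear in $u$, with*
$$\|S_1\|_6\le CN(u),\qquad \|S_2\|_Y\le C[u]_\kappa .$$

*(ii) There is a constant $\lambda'$ such that $\langle L_fu-\chi_{\lambda'}u,\langle v\rangle^{12}u\rangle\le-c[u]_6^2$.*

*Proof.* Let $k\in\{\kappa,6\}$ and $D^\sharp(v)=\int_V\Phi^\sharp(z)u_*\,dv_*$. Peetre's inequality gives $|\partial^\alpha D^\sharp|\le C_\delta\langle v\rangle^3N(u)$ on $\mathbb R^d$ for $|\alpha|\le2$. Integrating by parts,
$$F(u)=\nabla\cdot D^\sharp+\int_{\partial V}\Phi^\sharp(z)\nu_*u_*\,dS_*+\int_V\Phi^\flat(z)\nabla u_*\,dv_* .$$
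Since $\Phi^\sharp(z)\nu_*=\Phi^\sharp(z)v/R$, the boundary integral is bounded by
$$C_\delta\langle v\rangle^4R^{\gamma+1}\|u\|_{L^1(\partial V)}\le C_\delta\langle v\rangle^4R^{\frac{d+\gamma}2-k}[u]_k .$$
The contributions of $\Phi^\flat$ to $D(u)$ and $F(u)$ are bounded by
$$C\delta^s\|u\|_{H^1(V\cap B_1(v))}\le C\delta^s\langle v\rangle^2[u]_k .$$
Thus $J(u,f)=G^\sharp+G^\flat$, where $G^\sharp=D^\sharp\nabla f-(\nabla\cdot D^\sharp)f$ and
$$\|G^\sharp\|_{H^1_\ell(\mathbb R^d)}\le C_{\delta,\ell}N(u),\qquad \|G^\flat\|_8\le\big(C\delta^s+C_\delta R^{\frac{d+\gamma}2-k}\big)[u]_k .\tag{A.7}$$
Lemma A.1 also gives $\|Q(f,u)-\mathcal Au\|_Y\le CR^{-1}[u]_0$.

For (i), take $\delta=1$ and $S_1=\nabla\cdot G^\sharp$. Then $S_2$ consists of $\chi_\lambda u$, the difference $Q(f,u)-\mathcal Au$, the flux $G^\flat$ and the boundary density $-G^\sharp\cdot\nu$. The last has $L^2(\partial V)$ norm at most $C_\ell R^{-\ell}N(u)$, and $N(u)\le CR^4[u]_0$. Now apply (A.2).

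For (ii), the bounds (A.5) and (A.7) give
$$\langle L_fu-\chi_\lambda u,\langle v\rangle^{12}u\rangle\le-(c-C\delta^s-C_\delta R^{-1})[u]_6^2+C_\delta N(u)[u]_6 .$$
By Cauchy–Schwarz, $N(u)\le C\rho^{-2}[u]_6+C_\rho\|u\|_{L^2(V\cap B_\rho)}$ for $\rho\ge1$. Choose $\delta$ small, then $\rho$ and $R_0$ large. Young's inequality gives the claim for large $\lambda'$. ∎

### A.3. Coercivity at equilibrium

For $u\in H^1(V)$, put $p=u^\perp/M$ and
$$\mathcal G(u)=-\langle L_Mu,p\rangle=\frac12\iint_{V\times V}MM_*\,\Phi(z)(\nabla p-\nabla p_*)\cdot(\nabla p-\nabla p_*).$$

**Lemma A.4.** *We have*
$$\|u^\perp\|_{H^1_{11}(V)}^2\le C\int_VM^{3/2}(p^2+|\nabla p|^2)\le C\mathcal G(u).$$

*Proof.* The first inequality is immediate. Put $\xi=\nabla p$ and
$$q_{ij}=z_i(\xi_j-\xi_{*j})-z_j(\xi_i-\xi_{*i}).$$
The integrand of $\mathcal G$ is $MM_*|z|^\gamma\sum_{i<j}q_{ij}^2$. For $i\ne j$,
$$\int_{B_1}q_{ij}\,v_{*i}\,dv_*=-\xi_j(v)\int_{B_1}v_{*i}^2\,dv_*+\text{an affine function of }v .$$
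Apply Cauchy–Schwarz, using $\int_{B_1}|z|^{-\gamma}dv_*\le C\langle v\rangle^4$. We obtain a matrix $B$ and a vector $\beta$ with
$$\int_VM^{3/2}|\xi-Bv-\beta|^2\le C\mathcal G(u).$$

Since $\Phi\in L^1_{loc}$, it follows that $\iint_{B_1\times B_1}\Phi(z)Bz\cdot Bz\le C\mathcal G(u)$. This quadratic form in $B$ is nonnegative and independent of $R$. It vanishes only if $Bz$ is parallel to $z$ for all $z$, that is, only if $B\in\mathbb RI$. Hence $\operatorname{dist}(B,\mathbb RI)^2\le C\mathcal G(u)$.

The Poincaré inequality for a Gaussian restricted to a convex set holds with a constant independent of the set. It yields $\pi=\theta\cdot\psi$ with
$$\int_VM^{3/2}\big(|p-\pi|^2+|\nabla(p-\pi)|^2\big)\le C\mathcal G(u).$$
Finally, $\mu(Mp)=0$, so $|\theta|\le C|\mu(M(p-\pi))|\le C\mathcal G(u)^{1/2}$. ∎

### A.4. Linear estimates

For an interval $I=[t_0,t']\subset[0,T_*)$, put
$$Z_I(w)=\sup_I\|w\|_6+\Big(\int_I[w^\perp]_6^2\,dt\Big)^{1/2}.$$

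**Proposition A.5.** *If $\partial_tw=L_fw+S_1+S_2$ on $I$, then*
$$Z_I(w)\le C\Big(\|w(t_0)\|_6+\int_I\|S_1\|_6\,dt+\|S_2\|_{L^2(I;Y)}+\sup_I|\mu(w)|\Big),$$
*with $C$ independent of $I$.*

*Proof.* A forward time shift preserves (H) with the same constants, so let $t_0=0$. Let $t_1$ be a constant to be chosen. On $I\cap[0,t_1]$, the estimate follows from Lemma A.3(ii) and Gronwall's inequality.

For $t\ge t_1$, define $w_2$ by
$$\partial_tw_2=L_Mw_2+\chi_{\lambda'}(w-w_2),\qquad w_2(t_1)=0 .$$
Then $w_1=w-w_2$ satisfies
$$\partial_tw_1=(L_f-\chi_{\lambda'})w_1+L_hw_2+S_1+S_2 .$$
Test these equations with $w_2^\perp/M$ and $\langle v\rangle^{12}w_1$, respectively. Lemmas A.4 and A.3(ii) give
$$\frac d{dt}\int_V\frac{|w_2^\perp|^2}M+\mathcal G(w_2)\le C[w_1]_6^2,$$
$$\frac d{dt}\|w_1\|_6^2+c[w_1]_6^2\le2\|S_1\|_6\|w_1\|_6+C\|S_2\|_Y^2+C\|L_hw_2\|_Y^2 .$$
By (A.4), (H), Lemma A.4 and $\mu(w_2)=\mu(w)-\mu(w_1)$,
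$$\|L_hw_2\|_Y^2\le C(1+t)^{-4}\big(\mathcal G(w_2)+[w_1]_6^2+|\mu(w)|^2\big).$$

Put $E=\|w_1\|_6^2+\delta\int_V|w_2^\perp|^2/M$. Choose $\delta$ small and then $t_1$ large. We get
$$E'+c\big([w_1]_6^2+\mathcal G(w_2)\big)\le2\|S_1\|_6E^{1/2}+C\|S_2\|_Y^2+C(1+t)^{-4}|\mu(w)|^2 .$$
Integrate in time and absorb $\sup E^{1/2}$ by Young's inequality. The claim follows because $w^\perp=w_1^\perp+w_2^\perp$ and $\|Pw\|_6\le C|\mu(w)|$. ∎

The next proposition identifies $K$.

**Proposition A.6.** *Let $T\ge1$, and let $\partial_t\bar e=L_f\bar e+r+j$ on $[0,T]$, with $\bar e(0)=e_0$. Put*
$$\mathcal L=\|e_0\|_0^2+T\int_0^T\big(\|r\|_0^2+R^3\|j\|_{L^2(\partial V)}^2\big)dt .$$

*(i) We have $\sup_{t\le T}\|\bar e\|_0^2\le CK\mathcal L$.*

*(ii) If $j=0$ and $(e_0,r)$ is the pair of constant functions $(1,0)$ or $(0,1/T)$, then $\|\bar e(T)\|_0^2\ge cK\mathcal L$.*

*Proof.* (i) Let $y$ solve $\partial_ty=\mathcal By+r+j$ with $y(0)=e_0$. Test with $\langle v\rangle^{2\kappa}y$ and use (A.5). Since $-\gamma-1\le3$, the boundary part of $[y]_\kappa$ absorbs the term containing $j$. This gives
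$$\sup_t\|y\|_\kappa^2+\int_0^T[y]_\kappa^2\,dt\le CR^{2\kappa}\mathcal L.\tag{A.8}$$
By Cauchy–Schwarz and the upper bounds on $\kappa$,
$$N(y)\le CR^s\sqrt{\mathcal L},\qquad |\mu(y)|\le CR^{2+d/2}\sqrt{\mathcal L}.\tag{A.9}$$
The data satisfy
$$\int_V\langle v\rangle^2|e_0|+\int_0^T\Big(\int_V\langle v\rangle^2|r|+\int_{\partial V}\langle v\rangle^2|j|\Big)dt\le CR^{2+d/2}\sqrt{\mathcal L}.\tag{A.10}$$

The equation for $y$ is local and preserves positivity, as one sees by testing with the negative part. Hence $|y|\le\bar y$, where $\bar y$ solves it with data $|e_0|,|r|,|j|$. Test the equation for $\bar y$ with $\langle v\rangle^2$. By (A.6) and (A.10),
$$\int_0^TN(y)\,dt\le CR^{2+d/2}\sqrt{\mathcal L}.$$
Since $\sqrt K=\min\{R^{2+d/2},TR^s\}$, this and (A.9) give
$$\int_0^TN(y)\,dt\le C\sqrt{K\mathcal L}.\tag{A.11}$$

The difference $w=\bar e-y$ vanishes at $t=0$. It solves $\partial_tw=L_fw+S_1+S_2$, where $S_1,S_2$ come from Lemma A.3(i) applied to $y$.

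We bound its moments in two ways. First, (A.1) gives $\frac d{dt}\mu(w)=\langle S_1+S_2,\psi\rangle$. Hence (A.8) and (A.9) yield
$$|\mu(w)|\le C\int_0^T\big(N(y)+[y]_\kappa\big)dt\le CTR^s\sqrt{\mathcal L}.$$
Second, (A.1), (A.9) and (A.10) yield
$$|\mu(w)|\le|\mu(\bar e)|+|\mu(y)|\le CR^{2+d/2}\sqrt{\mathcal L}.$$
Thus $|\mu(w)|\le C\sqrt{K\mathcal L}$. Note also that $R^{2\kappa}\le K$. Proposition A.5, together with (A.8) and (A.11), now gives
$$\sup_t\|w\|_6\le C\sqrt{K\mathcal L}.\tag{A.12}$$
With (A.8), this proves (i).

(ii) Here $y\ge0$ and $\mathcal L=|V|$. By (A.1),
$$\int_V\langle v\rangle^2\bar e(T)=m_0:=\int_V\langle v\rangle^2\ge cR^{2+d/2}\sqrt{\mathcal L}.$$
By (A.6), the function $m(t)=\int_V\langle v\rangle^2y$ satisfies
$$m'\le-\sigma m+\int_V\langle v\rangle^2r,\qquad \sigma=c\min\{1,R^\gamma\}.$$
So $m(T)/m_0$ is at most $e^{-\sigma T}$ in the first case, and at most $(1-e^{-\sigma T})/(\sigma T)$ in the second. In both cases, since $T\ge1$,
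$$\int_V\langle v\rangle^2w(T)=m_0-m(T)\ge c\min\{1,\sigma T\}\,m_0\ge c_1\sqrt{K\mathcal L}.$$
By (A.12), there is a constant $\rho$ such that the region $|v|>\rho$ contributes at most $\frac{c_1}2\sqrt{K\mathcal L}$ to this integral. Since $\bar e=y+w\ge w$,
$$\int_{V\cap B_\rho}\langle v\rangle^2\bar e(T)\ge\tfrac{c_1}2\sqrt{K\mathcal L}.$$
Cauchy–Schwarz on $B_\rho$ proves (ii). ∎

## Appendix B. Proofs of Theorems 3.3–3.5

### B.1. The nonlinear error equation

Define the surrogate and truncation functionals by
$$\langle\mathcal Eu,\phi\rangle=-\int_V\big((D^{nn}-D(g))\nabla u-(F^{nn}-F(g))u\big)\cdot\nabla\phi,$$
$$\langle\mathcal T,\phi\rangle=\int_{\partial V}(J_\infty\cdot\nu)\phi-\int_V(J_\infty-J(f,f))\cdot\nabla\phi .$$
Then $\partial_tg=Q(g,g)+r+j+\mathcal Eg$ and $\partial_tf=Q(f,f)+\mathcal T$. The error $e=g-f$ therefore satisfies
$$\partial_te=L_fe+Q(e,e)+S+\mathcal Ee,\qquad S=r+j+\mathcal Ef-\mathcal T.\tag{B.1}$$
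By (A.1) and (A.2),
$$\frac d{dt}\mu(e)=\langle S+\mathcal Ee,\psi\rangle,\qquad \|\mathcal Ef\|_Y\le C\varepsilon,\qquad \|\mathcal T\|_Y\le C\tau_R(1+t)^{-2}.\tag{B.2}$$
We may assume $\tau_R\le R^{-21}$. In Sections B.2 and B.3, if $\tau_R=0$, replace it by a small positive number and let that number tend to zero at the end.

The moments of $e$ are not damped, so we subtract an exact equilibrium. For $|\theta|\le\frac18$, the map $\theta\mapsto\mu(Me^{\theta\cdot\psi}-M)$ has derivatives bounded uniformly in $R$. Its differential at $0$ is uniformly invertible. For $|m|\le c$, the inverse function theorem gives
$$\Theta[m]=Me^{\theta(m)\cdot\psi}-M,\qquad \mu(\Theta[m])=m .$$
Since $\Theta^\perp=\big(M(e^{\theta\cdot\psi}-1-\theta\cdot\psi)\big)^\perp$, we have, in the norm of $H^1_{11}(V)$,
$$\|\Theta\|\le C|m|,\qquad \|\Theta^\perp\|\le C|m|^2,\qquad \|\partial_m\Theta^\perp\|\le C|m|.\tag{B.3}$$
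From now on put
$$\Theta=\Theta[\mu(e(t))],\qquad w=e-\Theta^\perp,\qquad u=w^\perp=e-\Theta .$$
In particular, $\mu(w)=\mu(e)$.

**Lemma B.1.** *Let $I=[t_0,t']\subset[0,T]$ and $0<X\le R^{-5}$. Suppose that*
$$\|e(t_0)\|_6+\|S\|_{L^2(I;Y)}+(1+|I|)^{1/2}\varepsilon+\sup_I|\mu(e)|\le X .$$
*Then $Z_I(w)+\sup_I\|e\|_6\le CX$, and*
$$\partial_tw=L_fw+S+\mathcal R,\qquad \|\mathcal R\|_{L^2(I;Y)}\le CR^{9/2}X^2 .$$

*Proof.* By (A.1), $L_M\Theta^\perp=L_M\Theta=-Q(\Theta,\Theta)$. Substituting in (B.1) gives the equation for $w$, with
$$\mathcal R=Q(u,u)+Q(u,\Theta)+Q(\Theta,u)+L_h\Theta^\perp+\mathcal Ee-\partial_t\Theta^\perp .$$
Use (A.2)–(A.4), (B.2), (B.3) and $s+\gamma_-\le\frac92$. At almost every time in $I$,
$$\begin{aligned}
\|Q(u,u)+Q(u,\Theta)+Q(\Theta,u)\|_Y&\le CR^{9/2}(\|u\|_6+X)[u]_6,\\
\|L_h\Theta^\perp\|_Y&\le C(1+t)^{-2}X^2,\\
\|\mathcal Ee\|_Y&\le C\varepsilon\,(R^{\gamma_-}[u]_6+X),\\
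\|\partial_t\Theta^\perp\|_Y&\le CX\big(\|S\|_Y+\|\mathcal Ee\|_Y\big).
\end{aligned}$$
Let $Z(t)=Z_{[t_0,t]}(w)$. These bounds imply
$$\|\mathcal R\|_{L^2(t_0,t;Y)}\le CR^{9/2}(Z(t)+X)^2 .$$
Proposition A.5 then gives a constant $C_1$ such that $Z(t_0)\le C_1X$ and
$$Z(t)\le C_1X+C_1R^{9/2}(Z(t)+X)^2 .$$
Since $R^{9/2}X\le R^{-1/2}$, the value $Z(t)=2C_1X$ is impossible for large $R_0$. As $Z$ is continuous, $Z\le2C_1X$ on $I$. The remaining assertions follow. ∎

### B.2. Proof of Theorem 3.3

Put $X_0=R^8\sqrt{\mathcal L}+T\varepsilon+\tau_R$, so that $X_0\le3R^{-13}$. By (A.2), (A.10) and (B.2), there is a constant $C_2$ such that
$$\|e(0)\|_6+\|S\|_{L^2(0,T;Y)}+(1+T)^{1/2}\varepsilon+|\mu(e(0))|+\int_0^T|\langle S,\psi\rangle|\,dt\le C_2X_0 .$$
Let $X=4C_2X_0$. For large $R_0$ we have $X\le R^{-5}$.

Suppose that $|\mu(e)|\le3C_2X_0$ on $[0,t]$. Then Lemma B.1 applies on that interval. Since $\int_V\langle v\rangle(|u|+|\nabla u|)\le C[u]_6$, it gives
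$$\int_0^t|\langle\mathcal Ee,\psi\rangle|\le C\varepsilon\int_0^t([u]_6+X)\le CT\varepsilon X.\tag{B.4}$$
As $T\varepsilon\le R^{-21}$, equation (B.2) improves the assumed bound to $|\mu(e)|\le2C_2X_0$. By continuity, Lemma B.1 and (B.4) hold on all of $[0,T]$.

Let $\bar e$ be the linear solution of Proposition A.6 with data $e(0),r,j$. Then
$$\partial_t(w-\bar e)=L_f(w-\bar e)+\mathcal Ef-\mathcal T+\mathcal R,\qquad (w-\bar e)(0)=-\Theta^\perp(0),$$
and
$$\mu(w-\bar e)(t)=\int_0^t\langle\mathcal Ef-\mathcal T+\mathcal Ee,\psi\rangle .$$
Proposition A.5, Lemma B.1 and (B.2)–(B.4) yield
$$\sup_{t\le T}\|e-\bar e\|_6\le C\big(T\varepsilon+\tau_R+R^{9/2}X^2\big).$$
By the smallness assumption,
$$R^{9/2}X^2\le C\big(R^{41/2}\mathcal L+R^{9/2}(T\varepsilon+\tau_R)^2\big)\le C\big(\sqrt{\mathcal L}+T\varepsilon+\tau_R\big).$$
Since $K\ge1$, Proposition A.6(i) gives (3.1). ∎

### B.3. Proof of Theorem 3.5

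Put $X_0=\sqrt{\mathcal W}+R^{\gamma_-/2}\varepsilon+\tau_R$, so that $X_0\le3R^{-11/2}$. Since $\frac d{dt}\mu(f)=\langle\mathcal T,\psi\rangle$, we have $|\mu(f(t))-\mu(f_0)|\le C\tau_R$. The conservation penalty therefore gives $|\mu(e)|\le CX_0$ on $[0,T]$.

Let $L=\Lambda R^{\gamma_-}$, where the constant $\Lambda\ge1$ will be fixed below. On $I=[t_0,t_0+2L]\cap[0,T]$, Lemma B.1 applies with
$$X=\|e(t_0)\|_6+C\sqrt\Lambda\,X_0,$$
provided that $X\le R^{-5}$. It gives $\sup_I\|e\|_6\le CX$ and $\int_I[u]_6^2\le CX^2$.

If $t_0+2L\le T$, there is consequently a time $t_0'\in[t_0+L,t_0+2L]$ with $[u(t_0')]_6\le CL^{-1/2}X$. Since $\|u\|_6\le CR^{\gamma_-/2}[u]_6$,
$$\|e(t_0')\|_6\le\|u(t_0')\|_6+C|\mu(e(t_0'))|\le C\Lambda^{-1/2}X+CX_0 .$$
These constants do not depend on $\Lambda$. Fix $\Lambda$ so large that
$$\|e(t_0')\|_6\le\tfrac12\|e(t_0)\|_6+C_3X_0 .$$

Start from $t_0=0$ and repeat the step from $t_0'$. By induction, $\|e\|_6\le(1+2C_3)X_0$ at every selected time. Thus $X\le CX_0\le R^{-5}$ at every step, for large $R_0$. The resulting intervals cover $[0,T]$, which proves the theorem. ∎

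### B.4. Proof of Theorem 3.4

Fix $R$ and $T$. Young's convolution inequality gives
$$\|\nabla D(u)\|_\infty\le C_R\|u\|_\infty,\qquad \|\nabla D(u)\|_{L^2}+\|\nabla F(u)\|_{L^2}\le C_R\|u\|_{H^1}.$$
Consequently,
$$\|J(u,\tilde u)\|_{H^1}\le C_R\big(\|u\|_{H^1}\|\tilde u\|_{H^2}+\|u\|_{H^2}\|\tilde u\|_{H^1}\big).$$
Since $\mathcal X\subset C([0,T];H^1)$, the bilinear map $J:\mathcal X\times\mathcal X\to L^2(0,T;H^1)$ is bounded. All losses are therefore continuous on $\mathcal X$ when the coefficients are exact, or exact up to an additive constant.

If $g$ is smooth and positive on $[0,T]\times\overline V$, Theorem 3.1 applied to $\log(e^g-1)$ shows that $g$ is a $C^2$ limit of networks. It thus suffices to construct smooth positive functions that satisfy the required inequalities strictly.

(a) Let $\bar e$ be either solution in Proposition A.6(ii), with $f=M$. We first show that $\bar e\in\mathcal X$.

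By Lemma A.4, $-L_M$ is associated with a closed nonnegative symmetric form in $L^2(V,M^{-1}dv)$, with domain $H^1(V)$. Since $e_0\in H^1$ and $r\in L^2_tL^2$, it follows that $\partial_t\bar e\in L^2_tL^2$. For almost every $t$, the function $\bar e$ is a weak solution of
$$\nabla\cdot(D(M)\nabla\bar e+G)=\partial_t\bar e-r\ \text{ in }V,\qquad (D(M)\nabla\bar e+G)\cdot\nu=0\ \text{ on }\partial V .$$
Here $G=J(\bar e,M)-F(M)\bar e$ satisfies $\|G\|_{H^1}\le C_R\|\bar e\|_{H^1}$. The matrix $D(M)$ is Lipschitz and uniformly elliptic on $\overline V$. Elliptic regularity for the conormal problem gives $\bar e\in L^2_tH^2$.

Choose a smooth $\tilde e$ close to $\bar e$ in $\mathcal X$, and let $g=M+\delta\tilde e$. This function is positive for small $\delta>0$. Divide its initial error, residual and boundary flux by $\delta$. As $\delta\to0$ and then $\tilde e\to\bar e$, they converge in $L^2$ to $e_0$, $r$ and $0$. Likewise, $(g(T)-M)/\delta$ converges to $\bar e(T)$. Proposition A.6(ii) gives both assertions of (a).

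(b) Let $\mathbf e_1$ be the first coordinate vector. Take
$$g(t,v)=M(v-\varepsilon t\,\mathbf e_1),\qquad D^{nn}=D(g),\qquad F^{nn}=F(g)+\varepsilon\mathbf e_1 .$$
Since $g(t)$ is a Maxwellian, $J(g,g)=0$. Hence $J^{nn}=-\varepsilon g\,\mathbf e_1$, and $Loss_{IC}=Loss_{GE}=0$. As $\varepsilon T\le1$,
$$K\mathcal L=KT\,Loss_{BC}\le CR^{2d+6}e^{-(R-1)^2}T^2\varepsilon^2<e^{-R}T^2\varepsilon^2 .$$
On the other hand, $\|M(\cdot-\varepsilon T\mathbf e_1)-M\|_{L^2(V)}\ge c\,\varepsilon T$. ∎

## Appendix C. Proof of Proposition 3.2

In this appendix all norms are over $\mathbb R^3$, and constants may depend on $f_0$ and $t_0$. We use three published facts.

1. There is a unique global classical solution. It is smooth and Schwartz for positive times, and its Fisher information is nonincreasing [12, Theorem 1.2].
2. For every $\ell$, we have $\|f(t)\|_{L^1_\ell}\le C_\ell(1+t)$. See [4, Lemma 8] for $\gamma=-3$, [24] for $\gamma=0$, and [8, Part I] for $0<\gamma\le1$.
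3. For every $n$, we have $\|f(t)-M\|_{L^1}\le C_n(1+t)^{-n}$. For $\gamma=-3$, this is [4, Theorem 2(i)] together with Pinsker's inequality. For $\gamma=0$ and $0<\gamma\le1$, the decay is exponential by [8, Part II] and [3], respectively.

By fact 1 and Sobolev's inequality, $f$ is bounded in $L^3$ for $t\ge t_0$. Hölder's inequality gives
$$\|h\|_{L^2_\ell}\le\|h\|_{L^1}^{1/8}\|h\|_{L^1_{8\ell}}^{1/8}\|h\|_{L^3}^{3/4}.$$
Hence $\|h\|_{L^2_\ell}\le C_{\ell,n}(1+t)^{-n}$ for $t\ge t_0$ and all $\ell,n$. Since
$$\|h\|_{H^2_\ell}\le C\|h\|_{H^3}^{2/3}\|h\|_{L^2_{3\ell}}^{1/3},$$
it remains to bound $f$ in $H^3$ on $[t_0,\infty)$.

Put $U=1+\|f\|_{H^4_{-2}}$. Interpolation with the weighted $L^2$ bounds gives
$$\|f\|_{H^\sigma_\ell}\le C_{\sigma,\ell}U^{\sigma/4}\qquad(0\le\sigma<4).$$
Since $\gamma\ge-3$, we have $\Phi^\flat\in H^{1/4}$. Therefore
$$|\partial^\alpha a|\le C\langle v\rangle^3U^{(|\alpha|-1/4)/4}\qquad(1\le|\alpha|\le4).$$
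The bound $a\ge c\langle v\rangle^\gamma I$ also holds, because its proof in Lemma A.1 used only the mass, the energy and an $L^2$ bound.

Apply $\partial^\alpha$ to (1.2), test with $\partial^\alpha f$, and sum over $|\alpha|\le3$. The diffusion terms contribute at least $cU^2-C$. Every other term is bounded by
$$C\int|\partial^{\alpha'}a|\,|\partial^{\alpha''}f|\,|\nabla\partial^\alpha f|\le CU^{2-1/16},\qquad |\alpha'|\ge1,\quad |\alpha'|+|\alpha''|\le4 .$$
Thus $\frac d{dt}\|f\|_{H^3}^2+cU^2\le C$. Since $\|f\|_{H^3}\le CU$, the $H^3$ norm stays bounded.

Finally, let $\gamma=-3$ and $e^{\beta|v|^2}f_0\in H^4$. The local existence theorem of [14], applied to data independent of position, gives a solution with $e^{\beta|v|^2/2}f\in C([0,t_0];H^4)$ for some $t_0>0$. By uniqueness it is the solution above. ∎
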